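# An Exact Formulation of Optimal Size for the Pickup and Delivery Problem with Divisible Pickups and Deliveries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small a mixed-integer linear formulation of the capacitated single-vehicle pickup and delivery problem with divisible pickups and deliveries can be. Suppose there are $n$ locations, each used by at least one of $m$ requests. The formulation of Jargalsaikhan, Romeijnders, and Roodbergen (2021) has order $n^2m$ binary variables and $n^3m^2$ constraints, before adding the parallel arcs that guarantee an optimal route. We give a formulation with $O(m\log m)$ binary variables and total size $O(n^2+m\log m)$, without parallel arcs. It is exact: its solutions project onto the feasible service orders and their arc counts. Among exact formulations, both bounds are optimal in the worst case up to constant factors. A variant of size $O(n^3m+m\log m)$ has a linear relaxation at least as strong as that of the earlier model with those parallel arcs. Finally, on a family of instances with $m=\Theta(n^2)$ and large weights, every polynomial-size formulation that gives the right optimal value for all metric costs needs $\Omega(m/\log m)$ integer variables, and $\Omega(m)$ if they are binary.

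**Keywords:** mixed-integer linear program • pickup and delivery problem • divisible pickups and deliveries • formulation size

## 1. Introduction

In the one-to-one pickup and delivery problem with divisible pickups and deliveries, abbreviated $(PD)^3$, one vehicle of limited capacity carries $m$ commodities between $n$ locations. Each commodity travels in one piece and stays on board until it is delivered. Commodities that share a location may be served during different visits. This distinguishes the problem from the standard one-to-one pickup and delivery problem (PDP), where each location is visited once.

Repeated visits are hard to model because the arcs of a route no longer determine its order. Jargalsaikhan, Romeijnders, and Roodbergen (2021), henceforth JRR, resolve this with time-consistency constraints that compare pairs of arcs and pairs of commodities. Their main result (Theorems 2 and 3 of JRR) is that the resulting formulation is correct, even if only arcs with a common tail or head are compared. This leaves $\Theta(n^3m^2)$ constraints when each arc may be used once. Routes that repeat an arc require parallel copies of it.

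We instead encode the service order in a switching network and recover the arc counts with a small counting system. Our contributions are the following.

- We give a formulation of size $O(n^2+m\log m)$ with $O(m\log m)$ binary variables, for arbitrary weights and capacity (Theorem 1). It is exact, meaning that it represents precisely the feasible service orders and their arc counts. For $m=\Theta(n^2)$, the size falls from order $n^7$ to order $n^2\log n$.
- We show that both bounds are optimal among exact formulations, up to constant factors. The bound on integer variables is optimal for every instance, and the size bound is optimal in the worst case (Theorem 3).
- With the same binary variables and size $O(n^3m+m\log m)$, we obtain a linear programming (LP) bound at least as strong as that of JRR's reduced model with their sufficient number of parallel arcs (Theorem 2).
- Suppose a polynomial-size formulation only has to give the right optimal value for all metric costs. On some instances with $m=\Theta(n^2)$, it still needs $\Omega(m/\log m)$ integer variables, and $\Omega(m)$ if they are binary (Theorem 4). For the standard PDP, $O(n\log n)$ suffice.

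Section 2 reviews related work. Section 3 develops the formulations, Section 4 proves the lower bounds, and Section 5 discusses what remains open.

## 2. Literature Review

We distinguish routing models, small encodings of permutations, and lower bounds on formulations.

Exact methods for the standard PDP include those of Hernández-Pérez and Salazar-González (2009) and Gouveia and Ruthmair (2015). Divisible service reduces to single visits if each pickup and each delivery receives its own node, as in Nagy et al. (2015) for the one-to-many-to-one problem. Bruck and Iori (2017) avoid this duplication in that setting. For the $(PD)^3$, duplication with constraints in the style of Miller, Tucker, and Zemlin (1960) gives size $\Theta(m^2)$. Psaraftis (2011) gives a dynamic program. JRR is the closest work to ours, and we know of no later improvement of its formulation.

Networks have been used to encode permutations before. Goemans (2015) describes the permutahedron by a sorting network. Friedl et al. (2026) use sorting and switching networks that carry records to obtain small quadratic binary models. Cevallos, Weltge, and Zenklusen (2018) formulate the $n$-city traveling salesman problem with $O(n\log n)$ integer variables. General simulations in nearly linear time (Gurevich and Shelah 1989) suggest formulations that lose polylogarithmic factors.

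The additional difficulty here is to count repeated arc traversals without losing a logarithmic factor and without an integer variable per arc. We do so by combining the generalizers of Pippenger (1978) with logarithmic encodings as in Vielma and Nemhauser (2011). Table 1 compares the resulting bounds.

**Table 1.** Formulations for $n$ Locations and $m$ Requests

| Formulation | Binary variables | Size |
|---|---|---|
| JRR, each arc used at most once | $\Theta(n^2m)$ | $\Theta(n^3m^2)$ |
| JRR, with parallel arcs | $\Omega(n^2m)$ | $\Omega(n^3m^2)$ |
| Node duplication | $\Theta(m^2)$ | $\Theta(m^2)$ |
| Theorem 1 | $O(m\log m)$ | $O(n^2+m\log m)$ |
| Theorem 2 | $O(m\log m)$ | $O(n^3m+m\log m)$ |

For lower bounds we use the parity argument of Lubin, Vielma, and Zadik (2022). We also use results of Cevallos, Weltge, and Zenklusen (2018) and Pelleriti and Pokutta (2026), which yield lower bounds for knapsack polytopes; see also Schade, Sinha, and Weltge (2023). Our contribution there is to embed a knapsack problem with $p$ items in a routing instance with only $O(\sqrt p)$ locations.

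## 3. Problem Formulation

Let $V=\{1,\dots,n\}$ be the locations, and let $0$ and $N=n+1$ be the starting and ending depots. The set $A$ contains one arc for each ordered pair of distinct nodes. Commodity $k\in K$ has origin $o_k\in V$, destination $d_k\in V\setminus\{o_k\}$, and weight $0\le q_k\le Q$, where $Q$ is the vehicle capacity. We write $m=|K|\ge2$ and assume that every location occurs in a request, so $n\le 2m$. Costs $c\in\mathbb R^A$ are *metric*: nonnegative and satisfying the triangle inequality, but not necessarily symmetric.

Each commodity has a pickup operation $k^+$ and a delivery operation $k^-$. Let $E$ be the set of these $M=2m$ operations. Their locations are $\ell(k^+)=o_k$ and $\ell(k^-)=d_k$, and their load changes are $q(k^\pm)=\pm q_k$.

**Definition 1.** A *schedule* is a bijection $\pi:E\to\{1,\dots,M\}$ such that
$$\pi(k^+)<\pi(k^-)\quad(k\in K),\qquad \sum_{e:\pi(e)\le t}q(e)\le Q\quad(t=1,\dots,M).$$
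Its *route* is $v_0,\dots,v_{M+1}$, where $v_0=0$, $v_{\pi(e)}=\ell(e)$, and $v_{M+1}=N$. Its *arc vector* is given by $x_a(\pi)=|\{t:(v_t,v_{t+1})=a\}|$ for $a\in A$.

Consecutive operations at one location form a single visit. Every schedule can be carried out by the vehicle. Conversely, any feasible vehicle plan gives a schedule if we list its operations in order, with deliveries before pickups within each visit. By the triangle inequality this does not increase the cost. Hence the optimal value of the $(PD)^3$ is
$$\mathrm{OPT}(c)=\min_\pi c^\top x(\pi).$$

**Definition 2.** A *formulation* of an instance is a mixed-integer linear system with solution set $\Gamma$, together with an affine map $X$ into $\mathbb R^A$, both independent of $c$. Its *size* is its total number of variables, constraints, and nonzero coefficients.

- It is *correct* if, for every metric $c$, the minimum of $c^\top X(\gamma)$ over $\Gamma$ is attained and equals $\mathrm{OPT}(c)$.
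- It is *exact* if there is an affine map $\Pi$ with
$$\{(X(\gamma),\Pi(\gamma)):\gamma\in\Gamma\}=\{(x(\pi),\pi):\pi\text{ is a schedule}\}.$$

Every exact formulation is correct. Sections 3.1 and 3.2 provide the components of the exact formulation in Section 3.3. Section 3.4 relates it to the flow model of JRR.

### 3.1. Switching Networks

A *network* is an acyclic directed graph. Its *inputs* are the vertices without incoming edges, and some other vertices are designated as *outputs*. A *setting* selects one incoming edge at each noninput vertex. We model it by
$$b_h\in\{0,1\}\ \text{ for each edge }h,\qquad \sum_{h\text{ enters }j}b_h=1\ \text{ for each noninput }j. \tag{1}$$
The selected edges form disjoint trees rooted at the inputs. We write $\sigma(j)$ for the root of the tree containing $j$.

We attach two kinds of linear systems to a setting. A *copy system* with bound $R$ has a continuous *label* $g_j$ at each vertex and constraints
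$$-R(1-b_h)\le g_i-g_j\le R(1-b_h)\qquad\text{for each edge }h=(i,j). \tag{2}$$
A *sum system* with bound $R$ has an *amount* $\alpha_j$ at each output, continuous edge variables $0\le f_h\le Rb_h$, and constraints
$$\sum_{h\text{ enters }j}f_h=\alpha_j+\sum_{h\text{ leaves }j}f_h\qquad\text{for each noninput }j, \tag{3}$$
where $\alpha_j=0$ if $j$ is not an output. The *total* at input $i$ is $\sum_{h\text{ leaves }i}f_h$.

Each system has size linear in that of the network. Any number of systems can share the binary variables in (1).

**Lemma 1.** *Fix a setting.*

*(i) A copy system forces $g_j=g_{\sigma(j)}$. Any input labels that lie in an interval of length $R$ extend to a solution.*

*(ii) A sum system forces the total at input $i$ to equal $\sum_{j:\sigma(j)=i}\alpha_j$. Any nonnegative amounts with sum at most $R$ extend to a solution.*

**Proof.** Constraints (2) equate labels along selected edges and allow a difference of $R$ along other edges. This gives (i). In a sum system, $f$ vanishes on unselected edges, so adding (3) over the noninput vertices of one tree gives the stated total. Conversely, let $f_h$ on each selected edge be the sum of the amounts in the subtree below it. □

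We need two classical networks, both constructible in polynomial time for every number $p$ of inputs and outputs.

- A *permutation network* has $O(p\log p)$ edges for $p\ge2$. It realizes every bijection between inputs and outputs by vertex-disjoint paths (Beneš 1964, Waksman 1968).
- A *superconcentrator* has $O(p)$ edges. It joins any set of inputs to any equally large set of outputs by vertex-disjoint paths, in some order (Gabber and Galil 1981).

Vertex-disjoint paths from inputs extend to a setting, by choosing arbitrarily at the remaining vertices. We always equip a permutation network with a sum system of bound $p$ whose amounts and totals are all fixed to one. By Lemma 1, the maps $\sigma$ from outputs to inputs that can then occur are precisely the bijections.

The next network is Pippenger's (1978) *generalizer*. We include a proof for completeness.

**Lemma 2.** *For every $p\ge1$, one can construct in polynomial time a network with $p$ inputs, $p$ outputs, and $O(p)$ edges with the following property. Given nonnegative integers $\nu_i$, one per input, with sum $\nu\le p$, some setting maps exactly $\nu_i$ of the first $\nu$ outputs to input $i$, for every $i$.*

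**Proof.** For $p=1$, use one edge. For $p\ge2$, let $p'=\lfloor p/2\rfloor$. Take the network $G'$ for $p'$, and superconcentrators $S$ and $S'$ with $p$ and $p+2p'$ inputs, respectively. Connect them as follows.

1. Join each of $p$ new inputs to its own input of $S$ and its own input of $S'$.
2. Join the first $p'$ outputs of $S$ bijectively to the inputs of $G'$.
3. Join each output of $G'$ to two of the remaining inputs of $S'$, using each of these once.

The outputs of the whole network are the first $p$ outputs of $S'$. We have added $O(p)$ edges to $G'$, so the total is $O(p)$.

The numbers $\lfloor\nu_i/2\rfloor$ sum to at most $p'$. We can therefore use $S$ to connect the inputs with $\nu_i\ge2$ to distinct inputs of $G'$. By induction, we can choose disjoint sets of outputs of $G'$, where the $i$th set has $\lfloor\nu_i/2\rfloor$ members, all with root $i$. They supply $2\lfloor\nu_i/2\rfloor$ inputs of $S'$ with root $i$. If $\nu_i$ is odd, add the input of $S'$ joined directly to $i$. Finally, use $S'$ to connect these $\nu$ inputs to its first $\nu$ outputs. □

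### 3.2. Counting Repeated Values

We now model how often each of $H$ possible values occurs in a list of length $p$. The usual assignment model needs $pH$ variables. We split each value into a block number and an offset, and use one generalizer setting for all offsets.

**Example 1.** Take $p=4$, $H=16$, and blocks of four values. The list $(6,13,6,5)$ has block numbers $(1,3,1,1)$ and offsets $(2,1,2,1)$. The generalizer attaches three outputs to block 1 and one to block 3. The sum system for offset 2 has total two at block 1, which counts the two occurrences of 6. The system for offset 1 uses the same setting and counts 5 and 13.

**Lemma 3.** *For $p\ge2$ and $H\ge1$, the set*
$$\big\{(\kappa,\xi):\ \kappa\in\{0,\dots,H-1\}^p,\ \ \xi_r=|\{t:\kappa_t=r\}|\text{ for }0\le r<H\big\}$$
*is the projection of a mixed-binary linear system of size $O(H+p\log p)$ with $O(p\log(p+H))$ binary variables. Its coefficients are integers of absolute value $O(p+H)$.*

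**Proof.** Let $B=2^D$, where $D\ge0$ is the least integer with $p2^D\ge H$. Then $pB\le p+2H$. We introduce $\xi_r$ for $0\le r<pB$ and fix $\xi_r=0$ for $r\ge H$. Take a generalizer with inputs $0,\dots,p-1$, and call its outputs *slots*.

*Offsets.* For each slot $j$, introduce binary variables $\beta_{j,1},\dots,\beta_{j,D}$. For each binary string $\omega$ of length at most $D$, introduce a continuous variable $\lambda_{j,\omega}\ge0$. Impose
$$\lambda_{j,\emptyset}=1,\qquad \lambda_{j,\omega}=\lambda_{j,\omega0}+\lambda_{j,\omega1}\ \ (|\omega|<D),\qquad \sum_{|\omega|=d-1}\lambda_{j,\omega1}=\beta_{j,d}\ \ (1\le d\le D). \tag{4}$$
By induction on $d$, the unique solution has $\lambda_{j,\omega}=1$ for $\omega=\beta_{j,1}\cdots\beta_{j,d}$ and zero for the other strings of length $d$. Identify strings of length $D$ with $0,\dots,B-1$. For these strings, $\lambda_{j,\theta}$ is thus the indicator that $\theta$ equals the offset $\theta_j=\sum_d2^{D-d}\beta_{j,d}$.

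*Values.* Attach to the generalizer a copy system of bound $p$ with label $i$ at input $i$. The label at slot $j$ is $g_j=\sigma(j)$. Define the *value* of the slot by the linear expression $\hat\kappa_j=Bg_j+\theta_j$.

*Counts.* For each $\theta\in\{0,\dots,B-1\}$, attach a sum system of bound $p$ with amount $\lambda_{j,\theta}$ at slot $j$ and total $\xi_{iB+\theta}$ at input $i$. By Lemma 1,
$$\xi_{iB+\theta}=|\{j:\sigma(j)=i,\ \theta_j=\theta\}|=|\{j:\hat\kappa_j=iB+\theta\}|.$$

*Order.* Add a permutation network with a copy system of bound $pB$, input labels $\hat\kappa_j$, and output labels $\kappa_t$. Then $\kappa$ is a rearrangement of $\hat\kappa$. Since $\xi_r=0$ for $r\ge H$, every solution projects into the stated set.

Conversely, let $\kappa$ be given and put $\nu_i=|\{t:\lfloor\kappa_t/B\rfloor=i\}|$. Lemma 2 gives a setting with $\nu_i$ slots at each input $i$. Match these slots with the entries in block $i$, give each slot the offset of its entry, and realize the matching in the permutation network. By Lemma 1, all systems have solutions.

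Constraints (4) have total size $O(pB)$, as do the $B+1$ systems on the generalizer. The permutation network contributes $O(p\log p)$. The number of binary variables is $pD+O(p\log p)$, and all coefficients are integers of absolute value $O(pB)$. □

### 3.3. An Exact Formulation for the $(PD)^3$

Take a permutation network whose inputs are the positions $t=1,\dots,M$ and whose outputs are the operations $e\in E$. Attach three copy systems:

| Label at position $t$ | Label at operation $e$ | Bound |
|---|---|---|
| constant $t$ | variable $\pi_e$ | $M$ |
| variable $v_t$ | constant $\ell(e)$ | $n$ |
| variable $\Delta_t$ | constant $q(e)$ | $2Q$ |

Add the system of Lemma 3 for the list $(\kappa_0,\dots,\kappa_M)$, with $p=M+1$ and $H=(N+1)^2$. Put $v_0=0$, $v_{M+1}=N$, and $L_0=0$. Formulation $(F)$ minimizes $\sum_ac_ax_a$ subject to these systems and
$$\pi_{k^+}+1\le\pi_{k^-},\qquad k\in K, \tag{5}$$
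$$L_t=L_{t-1}+\Delta_t,\quad L_t\le Q,\qquad t=1,\dots,M, \tag{6}$$
$$\kappa_t=(N+1)v_t+v_{t+1},\qquad t=0,\dots,M, \tag{7}$$
$$x_{(u,v)}=\xi_{(N+1)u+v},\qquad (u,v)\in A. \tag{8}$$
Only the network settings and the offset bits are declared binary.

**Theorem 1.** *Formulation $(F)$ is exact. It has size $O(n^2+m\log m)$ and $O(m\log m)$ binary variables, and it can be constructed in polynomial time. Apart from $\pm q_k$, $\pm Q$, and $\pm2Q$, its constraint data are integers of absolute value $O(n^2+m)$.*

**Proof.** Consider a solution. The permutation network defines a bijection $\sigma$ from operations to positions. Lemma 1 gives
$$\pi_e=\sigma(e),\qquad v_{\pi_e}=\ell(e),\qquad \Delta_{\pi_e}=q(e).$$
Thus (5) and (6) say that $\pi$ is a schedule, and $v$ is its route. The map $(u,v)\mapsto(N+1)u+v$ is a bijection from ordered pairs of nodes to $\{0,\dots,H-1\}$. Hence Lemma 3, (7), and (8) give $x=x(\pi)$. Steps within one visit are counted by the entries $\xi_{(N+1)v+v}$, which do not enter the objective.

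Conversely, given a schedule, realize it in the permutation network. The labels of each copy system lie in an interval whose length is its bound, so they extend to a solution. Constraints (5) and (6) hold by Definition 1, and Lemma 3 supplies the remaining variables.

The permutation network and its systems have size $O(m\log m)$. Constraints (5)–(8) have size $O(n^2+m)$. The remaining bounds follow from Lemma 3, using $H\le(2m+2)^2$ to count binary variables. □

**Remark 1.** For the standard PDP, merge all operations at a location into one operation with their net load change. Keep one precedence constraint per commodity, and use bound $2\sum_kq_k$ for the load labels. The same construction then has size $O(n^2+m)$ and $O(n\log n)$ binary variables.

### 3.4. Retaining the Flow Relaxation

Theorem 1 makes no claim about the LP bound. We now show that the bound of JRR can be retained without further integer variables.

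The model of JRR uses $\mu_a$ copies of each arc $a$, with binary variables $x,y^k,z^k$ on the copies. Its *flow constraints*, numbered (1)–(12) there, say the following.

- The vector $x$ is a unit flow from $0$ to $N$ that neither enters $0$ nor leaves $N$.
- The vectors $y^k$ and $z^k$ are unit flows from $0$ to $o_k$ and from $o_k$ to $d_k$. Neither enters $N$.
- On every arc, $y_a^k+z_a^k\le x_a$ for all $k$, and $\sum_kq_kz_a^k\le Qx_a$.

Write $\phi_a^{k^+}=y_a^k$ and $\phi_a^{k^-}=y_a^k+z_a^k$. The four families of time-consistency constraints in JRR then read
$$\phi_a^e-\phi_{a'}^e+\phi_{a'}^{e'}-\phi_a^{e'}\le1,\qquad e,e'\in E. \tag{9}$$
Their model $(IP)^3$ imposes (9) on all pairs of arcs. Their reduced model $(IP_R)^3$ imposes it on pairs with a common tail or head, which we call *adjacent*.

Let $r_v$ be the number of operations at $v\in V$, and put $r_0=r_N=1$. As JRR observe, no optimal value is lost if
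$$\mu_{(u,v)}\ge\min\{r_u,r_v\},\qquad (u,v)\in A. \tag{10}$$

Fix such a $\mu$. Formulation $(F^+)$ is obtained from $(F)$ by adding continuous variables $y^k,z^k\ge0$ on the *simple* arc set $A$, the flow constraints, the bounds $x_a\le\mu_a$, and
$$\frac{\phi_a^e}{\mu_a}-\frac{\phi_{a'}^e}{\mu_{a'}}\le\rho_{aa'}\quad(e\in E),\qquad \rho_{aa'}+\rho_{a'a}\le1. \tag{11}$$
Here $(a,a')$ ranges over ordered pairs of distinct adjacent arcs, and the variables $\rho$ are continuous.

**Theorem 2.** *Let $\mu$ satisfy (10). Formulation $(F^+)$ is exact, has $O(m\log m)$ binary variables, and has size $O(n^3m+m\log m)$. For every cost vector, its LP bound is at least that of $(IP_R)^3$ with multiplicities $\mu$.*

**Proof.** For exactness, we show that the added constraints exclude no schedule. Let $y_a^k$ count the traversals of $a$ before $k^+$, and let $z_a^k$ count those between $k^+$ and $k^-$. The flow constraints hold, the capacity inequality being the sum of the load bounds over the traversals of $a$. The route leaves $u$ at most $r_u$ times and enters $v$ at most $r_v$ times, so $x_a\le\mu_a$.

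Let $\rho_{aa'}$ be the maximum over $e$ of $\phi_a^e/\mu_a-\phi_{a'}^e/\mu_{a'}$. For some $e,e'$,
$$\rho_{aa'}+\rho_{a'a}=\frac{\phi_a^e-\phi_a^{e'}}{\mu_a}+\frac{\phi_{a'}^{e'}-\phi_{a'}^e}{\mu_{a'}}.$$
Both fractions are at most one. Since $\phi^e$ counts traversals before $e$, either $\phi^e\le\phi^{e'}$ or $\phi^{e'}\le\phi^e$. Hence one fraction is nonpositive, and (11) holds. The size bound follows because there are $O(n^3)$ adjacent pairs.

Now take a solution of the LP relaxation of $(F^+)$. Give each copy of $a$ the values $x_a/\mu_a$, $y_a^k/\mu_a$, and $z_a^k/\mu_a$. These lie in $[0,1]$, satisfy the flow constraints, and have the same cost. For two copies of one arc, the left side of (9) is zero. For copies of distinct adjacent arcs, it is at most $\rho_{aa'}+\rho_{a'a}\le1$. We have therefore obtained a solution of the LP relaxation of $(IP_R)^3$. □

One can also keep the binary variables of JRR and replace only (9). The following observation uses the threshold description of nested sets, familiar from threshold graphs (Chvátal and Hammer 1977). It preserves the integer solutions, and we make no claim about its LP bound.

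**Proposition 1.** *For any multiplicities $\mu$, the feasible vectors $(x,y,z)$ of $(IP)^3$ are unchanged if (9) is replaced by*
$$T_a=\sum_{e\in E}\phi_a^e,\qquad \tau_e-M(1-\phi_a^e)\le T_a\le\tau_e-1+M\phi_a^e \tag{12}$$
*for all arc copies $a$ and all $e\in E$, with $T$ and $\tau$ continuous. This takes $O(m\sum_a\mu_a)$ constraints.*

**Proof.** For binary $\phi$, constraints (9) say that the sets $S_a=\{e:\phi_a^e=1\}$ are nested. Under (12), $S_a=\{e:\tau_e\le T_a\}$, so they are nested.

Conversely, suppose they are nested. Put $T_a=|S_a|$ and $\tau_e=\min\{T_a:e\in S_a\}$. This minimum exists, because $S_a=E$ on the selected arc leaving the depot, and it lies in $[1,M]$. If $e\notin S_a$, then $S_a$ is a proper subset of every $S_{a'}$ containing $e$, so $T_a\le\tau_e-1$. The other inequalities in (12) follow from the definition of $\tau_e$ and from $0\le T_a\le M$. □

## 4. Lower Bounds

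We first show that Theorem 1 is optimal among exact formulations. We then bound the number of integer variables in formulations that are only correct. Throughout, coefficients are arbitrary, and integer variables may be unbounded unless stated otherwise.

### 4.1. Optimality Among Exact Formulations

Call $c$ *strictly metric* if it is positive and all triangle inequalities on distinct nodes are strict. Let $P(c)$ be the convex hull of the arc vectors of the schedules that are optimal for $c$.

**Lemma 4.** *Consider a correct formulation and a strictly metric $c$. Then $X$ maps every optimal solution into $P(c)$, and every vertex of $P(c)$ is the image of an optimal solution.*

**Proof.** Let $d\in\mathbb R^A$. For small $\varepsilon>0$, the vector $c+\varepsilon d$ is strictly metric, and its optimal schedules are the $c$-optimal schedules that minimize $d^\top x$. If $\gamma$ is optimal for $c$, correctness for $c+\varepsilon d$ therefore gives
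$$d^\top X(\gamma)\ge\min_{x\in P(c)}d^\top x.$$
As $d$ is arbitrary, $X(\gamma)\in P(c)$.

For a vertex $x^*$, choose $d$ that is minimized over $P(c)$ only at $x^*$. Then $P(c+\varepsilon d)=\{x^*\}$. By the first part, an optimal solution for $c+\varepsilon d$ has image $x^*$, and so it is also optimal for $c$. □

**Theorem 3.** *(i) For every instance, every exact formulation has at least $\log_2 m!$ integer variables.*

*(ii) Suppose that $Q\ge\sum_kq_k$ and no location is both an origin and a destination. Then every correct formulation has $\Omega(n^2)$ variables, and every exact formulation has size $\Omega(n^2+m\log m)$.*

**Proof.** (i) Serving the commodities one at a time gives $m!$ schedules. Choose a solution for each. With fewer than $\log_2m!$ integer variables, two of these solutions agree modulo 2 in all integer variables. Their midpoint is then a solution. Its image under $\Pi$ is the midpoint of two distinct permutation vectors. All permutation vectors have the same Euclidean norm, and this midpoint has a smaller one, contradicting exactness.

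(ii) Take unit costs, which are strictly metric. Every route that visits each location once, with all origins before all destinations, is feasible and optimal. One of these two classes has $s\ge n/2$ locations. Fix the order of the other class, and fix the first and last locations of this one.

Identifying these two endpoints turns the remaining choices into all directed Hamiltonian cycles on $s-1$ nodes. For $s\ge4$, their convex hull has dimension $(s-1)^2-3(s-1)+1$ (Grötschel and Padberg 1985). Thus $\dim P(c)=\Omega(n^2)$. By Lemma 4, the affine image $X(\Gamma)$ contains all vertices of $P(c)$, so there are $\Omega(n^2)$ variables. Combining this with (i) gives the last claim. □

Instances as in (ii) exist for all $n\ge2$ and $m\ge n/2$. Their origin-destination pairs can be chosen distinct when $m\le n^2/4$.

### 4.2. Integer Variables in Correct Formulations

A correct formulation may omit some schedules and admit additional points that never improve the objective. The parity argument does not apply to it, so we use a reduction instead.

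Consider a knapsack instance with integer capacity $C$ and $p$ items of positive integer size at most $C$. Its *knapsack polytope* is the convex hull of the incidence vectors $\chi^S$ of the item sets $S$ that fit.

Put $r=\lceil\sqrt p\,\rceil$, $s=2r$, and $Q=C+s$. The routing instance has locations $U=\{u_1,\dots,u_s\}$, $W=\{w_1,\dots,w_s\}$, and a hub $v^*$. It has three kinds of commodities.

- A *full load* of weight $Q$ goes from each $w\in W$ to each $u\in U$.
- A *guide* of weight 1 goes from each $u\in U$ to $v^*$, and from $v^*$ to each $w\in W$.
- Each *item* $i$ has its knapsack size as weight. It goes from the tail to the head of its own arc $a_i$, where the $a_i$ are distinct arcs $(u_j,w_l)$ with $j,l\le r$.

All origin-destination pairs are distinct, $n=2s+1$, and $m=s^2+2s+p$. Let arcs incident with $v^*$ cost $\Lambda=s^2+s$, and let all other arcs cost 1. This vector $c$ is strictly metric.

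**Lemma 5.** *(i) For every optimal schedule, there is a set $S$ that fits in the knapsack such that $x_{a_i}\ge1$ for all $i\notin S$.*

*(ii) For every set $S$ that fits, some optimal schedule has $x_{a_i}=1-\chi_i^S$ for all $i$.*

**Proof.** We first show that every schedule costs at least $4\Lambda-2$. A route that visits $v^*$ at least twice costs at least $4\Lambda$, so consider a route that visits it once.

All weights are positive. Hence a full load travels alone, and its delivery is the next operation after its pickup. Removing these $s^2$ traversals cuts the route into $s^2+1$ *stretches*. Every other commodity is picked up and delivered within one stretch. Each stretch starts in $U\cup\{0\}$ and ends in $W\cup\{N\}$, so it contains at least one arc.

The stretch containing $v^*$ carries all guides. It visits all of $U$ before $v^*$ and all of $W$ after it, so it has at least $2s$ arcs. The route therefore has at least $2s^2+2s=2\Lambda$ arcs, two of which cost $\Lambda$. Its cost is at least $4\Lambda-2$.

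Suppose that equality holds. Then the hub stretch consists exactly of $U$ in some order, then $v^*$, then $W$ in some order. Every other stretch is a single arc. Let $S$ be the set of items carried in the hub stretch. They are all on board, together with $s$ guides, on arrival at $v^*$. Hence $S$ fits in the knapsack. Each item $i\notin S$ travels in a stretch of one arc, which must be $a_i$.

It remains to construct, for each $S$ that fits, a schedule of cost $4\Lambda-2$ with the counts in (ii). This also shows that $4\Lambda-2$ is the optimum, and so completes (i). For each $j,l\le r$, select arcs as follows.

- If $(u_j,w_l)$ is the arc of an item in $S$, take two copies each of $(u_j,w_{r+l})$ and $(u_{r+j},w_l)$.
- Otherwise, take one copy of each of the four arcs from $\{u_j,u_{r+j}\}$ to $\{w_l,w_{r+l}\}$.

Every node of $U$ now has outdegree $s$, and every node of $W$ has indegree $s$. Adding all arcs from $W$ to $U$ gives a connected Eulerian multigraph. Take an Euler tour.

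Replace one copy of $(u_1,w_{r+1})$ by a path with the same endpoints through all of $U$, then $v^*$, then all of $W$. Cut the tour open at one copy of $(u_{r+1},w_1)$, and add $(0,w_1)$ and $(u_{r+1},N)$. Both removed arcs are always present, and neither is an item arc.

Carry each full load and each item outside $S$ on its own arc. Carry the guides and $S$ on the inserted path, where the load is at most $s+C$. Every visit to a location includes an operation, so this is the route of a schedule. It has $2\Lambda$ arcs, costs $4\Lambda-2$, and has the required counts. □

**Lemma 6.** *Take a correct formulation of this routing instance, and add continuous variables $\eta$ with*
$$c^\top X(\gamma)=\mathrm{OPT}(c),\qquad 0\le\eta_i\le1-X_{a_i}(\gamma)\quad(i=1,\dots,p).$$
*The convex hull of the feasible vectors $\eta$ is the knapsack polytope.*

**Proof.** By Lemma 4, $X(\gamma)\in P(c)$. By Lemma 5(i), $\eta$ is then a nonnegative vector bounded above by a point of the knapsack polytope. Subsets of sets that fit also fit, so $\eta$ lies in this polytope.

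Conversely, let $S$ be an inclusionwise maximal set that fits. Write the arc vector of Lemma 5(ii) as a convex combination, with positive coefficients, of vertices of $P(c)$. Each of these vertices vanishes on $a_i$ for $i\in S$. Its set in Lemma 5(i) therefore contains $S$, and equals $S$ by maximality. Hence its entries on the other item arcs are at least one. Since they average to one, they all equal one.

By Lemma 4, such a vertex is $X(\gamma)$ for an optimal solution $\gamma$. With this $\gamma$, the incidence vector of every subset of $S$ is a feasible $\eta$. □

We now use three known results. Write $\mathrm{STAB}$ for the stable set polytope of a graph with $\nu$ vertices. A *2-approximate extension* is a polyhedron that projects onto a set between $\mathrm{STAB}$ and $2\,\mathrm{STAB}$.

(a) For all large $\nu$, there is a graph with $\nu$ vertices and degree bounded by an absolute constant for which every 2-approximate extension has $2^{\Omega(\nu)}$ inequalities (Pelleriti and Pokutta 2026, Main Theorem 4).

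(b) Suppose a mixed-integer system with $R$ inequalities and $k$ integer variables has a projection with convex hull $\mathrm{STAB}$. Then there is a 2-approximate extension with $(R+\nu)(1+k)^{O(k)}$ inequalities (Cevallos, Weltge, and Zenklusen 2018, Theorem 4 and Lemma 6 of the arXiv version).

(c) If the integer variables in (b) are binary, $2^k(R+1)$ inequalities suffice, by taking the convex hull of the union over their values (Balas 1998).

**Theorem 4.** *There is an infinite family of $(PD)^3$ instances, with distinct origin-destination pairs, $m=\Theta(n^2)$, and integer weights of $O(m)$ bits, for which the following holds. Every correct formulation with polynomially many constraints has $\Omega(m/\log m)$ integer variables. If all its integer variables are binary, it has $\Omega(m)$ of them.*

**Proof.** Take a graph from (a). We encode it as a knapsack instance by the reduction of Pokutta and Van Vyve (2013), in the sparse form used by Schade, Sinha, and Weltge (2023) and Pelleriti and Pokutta (2026).

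List its edges and singleton vertex sets as $J_1,J_2,\dots$. Give each vertex $v$ an item of size $\sum_{j:v\in J_j}4^j$, and each $J_j$ a slack item of size $4^j$. Let $C=\sum_j4^j$. At most three items contribute to any base-four digit, so no carries occur. An item set therefore has size exactly $C$ if and only if it contributes exactly once to each digit. The vertex items of such sets are precisely the stable sets. Thus the face of the knapsack polytope on which the capacity is tight projects onto $\mathrm{STAB}$.

Since the degree is bounded, $p=\Theta(\nu)$. The associated routing instance has $m=\Theta(\nu)=\Theta(n^2)$ and weights of $O(m)$ bits. Take a correct formulation of it with $k$ integer variables. Apply Lemma 6, and add the equation that makes the knapsack capacity tight. The result is a system as in (b), with the same integer variables and $R$ polynomial in $\nu$.

By (a) and (b), $k\log(1+k)=\Omega(\nu)$, so $k=\Omega(m/\log m)$. In the binary case, (a) and (c) give $k=\Omega(m)$. □

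Together with Remark 1, this shows that allowing divisible service raises the worst-case number of binary variables in polynomial-size formulations from $O(n\log n)$ to $\Omega(n^2)$.

## 5. Discussion

The worst-case size of a smallest exact formulation of the $(PD)^3$ is $\Theta(n^2+m\log m)$, and the least number of integer variables in an exact formulation is $\Theta(m\log m)$. Formulation $(F)$ attains both bounds. Adding continuous flows retains the LP bound of $(IP_R)^3$ with sufficiently many parallel arcs, at size $O(n^3m+m\log m)$.

For formulations that are only correct, a gap remains. Theorem 3 shows that our size is optimal in the worst case when $m\log m=O(n^2)$. On the dense instances of Theorem 4, the number of binary variables needed at polynomial size lies between $\Omega(m)$ and $O(m\log m)$. We also do not know whether the LP bound of Theorem 2 can be reached at size $O(n^2m+m\log m)$.

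We have not run computational experiments. Explicit superconcentrators have large constants, so Theorem 1 does not imply shorter solution times. Constraints (12) need no networks and are a natural first candidate for a numerical comparison.
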